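# A SHORT PROOF OF THE SAMPLE COMPLEXITY OF MULTI-TASK BEST ARM IDENTIFICATION WITH RISK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-task best arm identification with risk constraint, an agent seeks, for each task, the arm of highest mean among those whose other metrics have quantiles below a threshold. A recent manuscript gives an instance-dependent lower bound on the sample complexity and shows that Track-and-Stop attains it. Its proofs rest on imported transportation, tracking and deviation lemmas. We give short, self-contained proofs of the lower bound and of its tightness. The lower bound follows from one application of Jensen's inequality at an explicit boundary point. The upper bound follows from a one-sided bound on the sample counts after a single integrable random time. A separate appendix covers instances with several optimal sampling ratios, which the original statement includes but its proof does not reach.

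## 1 INTRODUCTION

Best Arm Identification (BAI) asks how many adaptively chosen samples are needed to select the best of several options with confidence $1-\delta$. The manuscript *Multi-task best arm identification with risk constraint*, cited below as [MT], studies a version with several tasks and quantile constraints. An example is choosing, for each disease, the most effective drug whose side effects are rarely severe. The main theorem of [MT], its Theorem 1, is the lower bound $\mathbb E[\tau]\ge \mathcal H^*(\mathcal P)\,\mathrm{kl}(\delta,1-\delta)$ with an explicit constant. Its Theorem 3 shows that the constant is tight.

The existing proof follows Garivier & Kaufmann (2016). For the lower bound, it invokes the transportation lemma of Kaufmann et al. (2016), decomposes the set of alternative instances, and minimizes over each piece. For the upper bound, it combines a two-sided tracking lemma, a family of horizon-dependent good events, and a multivariate deviation inequality of Magureanu et al. (2014).

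This paper contributes the following.

- We prove the lower bound directly, with no minimization over alternative instances (Appendix A).
- We prove the upper bound and the validity of the stopping rule from one scalar Chernoff bound (Appendix B). These two appendices replace the proofs in [MT] on every instance that those proofs cover.
- We extend the upper bound to instances where the optimal sampling ratio is not unique (Appendix C).

No lemma from [MT] or from the bandit literature is assumed.

**Best arm identification.** The max-min constant goes back to Chernoff (1959), and Track-and-Stop is due to Garivier & Kaufmann (2016). Garivier et al. (2019) derive the transportation inequality from data processing, and Degenne & Serré (2026) obtain general lower bounds through e-variables. Our Jensen step is the classical variational inequality for relative entropy, applied to a two-valued e-variable. Integrable last-exit times appear in Chernoff (1959) and Qin et al. (2017). One-sided count bounds are familiar from tracking analyses (Antos et al., 2008; Degenne et al., 2020), and peeling from Garivier & Cappé (2011).

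**Constrained best arm identification.** The classification of arms by feasibility and objective value appears in Hunter & Pasupathy (2013). Reweighting a law on the two sides of a threshold is a standard device for quantiles; see Agrawal et al. (2021) for tail-risk BAI. Cai & Kandasamy (2025) also sample constraints separately, and obtain bounds that match up to constant and logarithmic factors.

**Non-unique sampling ratios.** Degenne & Koolen (2019) and Poiani et al. (2025) handle non-uniqueness for cumulative tracking. The former note that direct tracking, which [MT] uses, may then fail. Zhou et al. (2026) show that certain greedy rules stop switching between arms of equal mean. Appendix C proves a quantitative statement of this kind in the presence of forced exploration.

## 2 PROBLEM FORMULATION

This section recalls the model of [MT] and fixes notation.

There are $M$ tasks with $K$ arms each. Arm $i$ of task $a$ has an objective $X_i^a$ with mean $\mu_i^a$, and constraint metrics $Y_{ij}^a$ for $j\in[S]$. Fix $b\in\mathbb R$ and $\phi\in(0,1)$, and put $F_{ij}^a=\mathbb P(Y_{ij}^a\le b)$. An arm is *feasible* if the $\phi$-quantile of each $Y_{ij}^a$ is at most $b$, that is, if $F_{ij}^a\ge\phi$ for all $j$. The best arm $i^*(a)$ is the feasible arm of largest mean.

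**Assumption 1.** *Every task has a unique best arm, and no constraint is on the boundary: $F_{ij}^a\ne\phi$.*

**Assumption 2.** *Each $X_i^a$ belongs to a known regular one-parameter exponential family, with means ranging over a common open interval $I$. Each $Y_{ij}^a$ has a continuous density.*

Let $\mathcal S$ be the set of instances satisfying both assumptions. The arms other than $i^*(a)$ fall into three classes:

- $\mathcal D_1^a$: the feasible arms;
- $\mathcal D_2^a$: the infeasible arms with $\mu_i^a\ge\mu_{i^*(a)}^a$;
- $\mathcal D_3^a$: the remaining infeasible arms.

[MT] leaves the case of equality unclassified, and placing it in $\mathcal D_2^a$ can only strengthen the lower bound. From its Section 3.1 on, [MT] assumes that all three classes are nonempty. We need less.

**Assumption 3.** *In the true instance $\mathcal P$, each $\mathcal D_1^a$ is nonempty.*

A *stream* is a triple $k=(a,i,j)$, where $j=0$ denotes the objective. There are $L=MK(S+1)$ streams. In round $t$ the agent selects a stream $\pi^t$ using the history $\mathcal F_{t-1}$ and reads its next sample. All samples are independent. The agent stops at a stopping time $\tau$ and outputs one arm per task. A strategy is *$\delta$-correct* if, on every instance in $\mathcal S$, it stops and outputs all the best arms with probability at least $1-\delta$.

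**Additional notation.** Let $N_k(t)$ count the samples of stream $k$ up to time $t$, and let $\Omega$ be the probability simplex on the streams. The vector $p=(p_k)$ collects all $\mu_i^a$ and $F_{ij}^a$. Within a task we drop the superscript $a$ and label the best arm $1$.

We write $d(x,y)$ for the Kullback–Leibler divergence in the family of the stream concerned. For constraints it is the Bernoulli divergence $\mathrm{kl}$. We use three textbook facts:

- $d$ is smooth in the interior of its domain.
- $\partial_y d(x,y)$ has the sign of $y-x$.
- $d(x,y)=\sup_\lambda\{\lambda x-\psi_y(\lambda)\}$, where $\psi_y$ is the log-moment generating function of the law with mean $y$. This formula also defines $d$ on the boundary.

## 3 SAMPLE COMPLEXITY

This section states the lower bound, which is proved in Appendix A. For $\omega\in\mathbb R_+^L$ and an arm $i\neq1$, set

$$g_i(\omega)=\min_{m\in[\mu_i\wedge\mu_1,\ \mu_1]}\big\{\omega_{i0}\,d(\mu_i\wedge\mu_1,m)+\omega_{10}\,d(\mu_1,m)\big\},\qquad c_i(\omega)=\sum_{j:\,F_{ij}<\phi}\omega_{ij}\,d(F_{ij},\phi).$$

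By the monotonicity of $d$, minimizing over all $m\in I$ gives the same $g_i$.

**Theorem 1** ([MT], Theorem 1). *Under Assumptions 1–3, for $\delta\in(0,1/2]$, every $\delta$-correct strategy satisfies*

$$\mathbb E[\tau]\ge\mathcal H^*(\mathcal P)\,\mathrm{kl}(\delta,1-\delta),\qquad\text{and hence}\qquad\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\ge\mathcal H^*(\mathcal P).$$

*Here $\mathcal H^*(\mathcal P)^{-1}=\max_{\omega\in\Omega}G(\omega,p)$, where $G=\min_{a}\min(V_1^a,V_2^a,V_3^a,V_4^a)$ and*

$$V_1^a=\min_{j\in[S]}\omega_{1j}\,d(F_{1j},\phi),\quad V_2^a=\min_{i\in\mathcal D_1^a}g_i,\quad V_3^a=\min_{i\in\mathcal D_2^a}c_i,\quad V_4^a=\min_{i\in\mathcal D_3^a}(g_i+c_i).$$

**Remark 1.** [MT] prints the range $\delta\in(0,1)$. Its argument also needs $\delta\le1/2$, and the inequality is false near $1$. Indeed, sample one constraint $K^M$ times and let the position of the largest value encode the answer. This guess is $\delta$-correct for all $\delta\ge1-K^{-M}$, while $\mathrm{kl}(\delta,1-\delta)\to\infty$ as $\delta\to1$.

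Since $c_i=0$ on $\mathcal D_1^a$ and $g_i=0$ on $\mathcal D_2^a$, the function $G$ is the minimum, over all tasks, of two kinds of *terms*:

$$\omega_{1j}\,d(F_{1j},\phi)\quad(j\in[S]),\qquad\qquad g_i(\omega)+c_i(\omega)\quad(i\ne1).\tag{1}$$

Each term is nondecreasing, concave and homogeneous of degree one in $\omega$, and is positive when all weights are positive. The formulas also show that $G(\omega,x)$ is jointly continuous for parameter vectors $x$ near $p$.

**Technical novelty.** Each term in (1) is exactly the divergence from $\mathcal P$ to one explicit collection of laws on the boundary of $\mathcal S$. The error guarantee passes to that boundary by continuity in total variation. So we never need to identify the closest alternative or take a limit of divergences.

**Comparison to previous work.** [MT] replaces each $Y_{ij}^a$ by the indicator of $\{Y_{ij}^a\le b\}$. A lower bound must also cover strategies that use the raw observations. Our construction does so at no extra cost, because its likelihood ratio depends only on the indicator.

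## 4 THE OPTIMAL STRATEGY

This section recalls Algorithm 1 of [MT] and states its guarantees, which are proved in Appendices B and C.

Let $\bar p_{k,n}$ be the average of the first $n$ samples of stream $k$, where a constraint sample $Y$ counts as $\mathbb I(Y\le b)$. Put $\hat p_k(t)=\bar p_{k,N_k(t)}$.

**Sampling rule.** First sample each stream $n_0\ge1$ times. After that, round $t+1$ samples a least-sampled stream if some count is below $\sqrt t-L/2$. It does the same if, under $\hat p(t)$, some task lacks a unique best arm or a second feasible arm. Otherwise the rule *tracks*:

$$\pi^{t+1}\in\arg\max_k\big\{t\,\omega_k^*(\hat p(t))-N_k(t)\big\}.$$

Here $\omega^*(x)$ maximizes $G(\cdot,x)$ over $\Omega$. As in [MT], the constraint weight of each non-best arm is placed on a single constraint with the smallest $F$. This loses nothing, by the form of $c_i$, and we break ties by least index. If an empirical objective mean lies on the boundary of $I$, any weights may be used.

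**Stopping rule and decision rule.** When $\hat p(t)$ has a unique best arm in each task, let

$$Z(t)=\inf_q\sum_kN_k(t)\,d(\hat p_k(t),q_k).$$

The infimum is over the parameter vectors of instances in $\mathcal S$ whose best arms differ from those of $\hat p(t)$ in some task. Stop at the first such time with

$$Z(t)>\beta(t,\delta)=\log(C_\delta t^\alpha/\delta),$$

and output the empirical best arms.

**Lemma 1.** *For every $\alpha>0$ there are numbers $C_\delta$, depending only on $\alpha$, $L$ and $\delta$, with $\log C_\delta=o(\log(1/\delta))$ and the following property. For every sampling rule and every instance in $\mathcal S$, the probability of stopping with a wrong answer is at most $\delta$.*

The constant that [MT] selects through its inequality (124) also depends on $\delta$.

**Sample complexity.** The next theorem covers both a fixed constant and the choice in Lemma 1.

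**Theorem 2** ([MT], Theorem 3). *Let $\alpha>0$ and $\log C_\delta=o(\log(1/\delta))$. The strategy stops almost surely on every instance in $\mathcal S$. Under Assumptions 1–3,*

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\mathcal H^*(\mathcal P).$$

**Remark 2.** Tracking never samples a stream that is above its target, so no sampling proportion can overshoot by much. Since the proportions sum to one, none can undershoot by much either. This observation takes the place of the tracking lemma.

## 5 CONCLUSION

The sample complexity of multi-task BAI with risk constraint follows from Jensen's inequality, a scalar Chernoff bound and a counting argument. Tied constraints require one further estimate, of gambler's ruin type. The optimality conditions and linear extensions in [MT] are not needed for these results and are not treated here.

## REFERENCES

[MT] *Multi-task best arm identification with risk constraint.* Manuscript.

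S. Agrawal, W. M. Koolen, S. Juneja. Optimal best-arm identification methods for tail-risk measures. NeurIPS, 2021.

A. Antos, V. Grover, C. Szepesvári. Active learning in multi-armed bandits. ALT, 2008.

T. Cai, K. Kandasamy. Constrained best arm identification with tests for feasibility. arXiv:2511.09808, 2025.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

R. Degenne, H. Shao, W. M. Koolen. Structure adaptive algorithms for stochastic bandits. ICML, 2020.

A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.

A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

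A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

S. R. Hunter, R. Pasupathy. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. *INFORMS Journal on Computing*, 2013.

E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

S. Magureanu, R. Combes, A. Proutiere. Lipschitz bandits: regret lower bounds and optimal algorithms. COLT, 2014.

R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

C. Qin, D. Klabjan, D. Russo. Improving the expected improvement algorithm. NeurIPS, 2017.

K. Zhou, M. L. Li, K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.

## A SAMPLE COMPLEXITY ANALYSIS

### A.1 PROOF OF THEOREM 1

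Assume $\mathbb E[\tau]<\infty$ and put $n_k=\mathbb E[N_k(\tau)]$. By homogeneity, $G(n,p)\le\mathbb E[\tau]/\mathcal H^*(\mathcal P)$. It therefore suffices to show that each term in (1), evaluated at $n$, is at least $\mathrm{kl}(\delta,1-\delta)$. Fix a term and call its value $V$.

**Step 1: the term is a divergence.** To *level* a constraint law $P$ with $P(Y\le b)=F$, replace it by

$$Q=\phi\,P(\,\cdot\mid Y\le b)+(1-\phi)\,P(\,\cdot\mid Y>b).$$

On a side of probability zero, use any density supported on that side. Then $dP/dQ$ equals $F/\phi$ on the left and $(1-F)/(1-\phi)$ on the right, so $\mathrm{KL}(P,Q)=d(F,\phi)$.

For a term of the first kind, level constraint $j$ of arm $1$. For a term of the second kind, level the violated constraints of arm $i$. If $\mu_i<\mu_1$, also move both means to the minimizer in $g_i(n)$. Leave all other laws unchanged. In both cases the new laws $Q_k$ satisfy

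$$V=\sum_kn_k\,\mathrm{KL}(P_k,Q_k).$$

**Step 2: the error guarantee holds at $Q$.** Arbitrarily close to $Q$ in total variation there are instances of $\mathcal S$ in which arm $1$ is not best. For the first kind, lower the weight $\phi$ slightly; the task keeps a feasible arm by Assumption 3. For the second kind, slightly raise the weight $\phi$ and the mean of arm $i$. Then break any ties between means by smaller shifts, and approximate the new densities in $L^1$ by continuous ones.

Let $E_s$ be the event that $\tau\le s$ and the output is the correct answer for $\mathcal P$. It has probability at most $\delta$ under each of these instances. It depends on at most $s$ samples, so its probability is continuous in total variation. Hence $\mathbb P_Q(E_s)\le\delta$.

**Step 3: Jensen's inequality.** Let $r=(1-\delta)/\delta\ge1$, and let $h$ equal $r$ on $E_s$ and $1/r$ elsewhere. Then $\mathbb E_Q[h]\le\delta r+(1-\delta)/r=1$. If $\Lambda$ is the log-likelihood ratio of $\mathcal P$ to $Q$ for the first $\tau\wedge s$ observations, then

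$$\mathbb E[\log h-\Lambda]\le\log\mathbb E[he^{-\Lambda}]\le\log\mathbb E_Q[h]\le0.$$

Since $\{\tau\ge t,\ \pi^t=k\}\in\mathcal F_{t-1}$, summing over $t\le s$ gives $\mathbb E[\Lambda]=\sum_k\mathbb E[N_k(\tau\wedge s)]\,\mathrm{KL}(P_k,Q_k)\le V$. Thus

$$V\ge\mathbb E[\log h]=(2\,\mathbb P(E_s)-1)\log r.$$

Letting $s\to\infty$ yields $V\ge(1-2\delta)\log r=\mathrm{kl}(\delta,1-\delta)$. The asymptotic bound follows from $\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$. $\square$

## B ASYMPTOTICALLY OPTIMAL STRATEGY

We use Ville's inequality: a nonnegative supermartingale started at $c$ ever reaches level $x$ with probability at most $c/x$. It gives the following standard form of Chernoff's bound.

**Lemma 2.** *For every stream $k$ and all real $m\ge1$ and $v>0$,*

$$\mathbb P\big(\exists n\ge m:\ d(\bar p_{k,n},p_k)>v\big)\le2e^{-mv}.$$

*Proof.* Write $\psi=\psi_{p_k}$. When $\psi(\lambda)<\infty$, the process $\exp(n(\lambda\bar p_{k,n}-\psi(\lambda)))$ is a martingale started at $1$. So $\bar p_{k,n}$ visits the half-line $\{y:\lambda y-\psi(\lambda)>v\}$ at some $n\ge m$ with probability at most $e^{-mv}$. The set $\{y:d(y,p_k)>v\}$ is the union of these half-lines. Those with $\lambda>0$ are nested, as are those with $\lambda<0$. Apply monotone convergence to each family. $\square$

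### B.1 PROOF OF LEMMA 1

Put $\gamma=\alpha/L$ and define the independent nonnegative variables

$$W_k=\sup_{n\ge1}\{n\,d(\bar p_{k,n},p_k)-\gamma\log n\}.$$

If the strategy stops at time $t$ with a wrong answer, then $q=p$ is admissible in $Z(t)$. Hence $Z(t)\le\sum_kW_k+\alpha\log t$, and so $\sum_kW_k>\log(C_\delta/\delta)$.

Fix $r>1$ and $u>0$. If $n\in[r^l,r^{l+1})$ witnesses $W_k>u$, then $d(\bar p_{k,n},p_k)>(u+\gamma l\log r)/r^{l+1}$. Lemma 2 with $m=r^l$ gives

$$\mathbb P(W_k>u)\le2e^{-u/r}\sum_{l\ge0}r^{-\gamma l/r}.$$

Thus $\mathbb E[e^{W_k/r^2}]\le A_r$ for a finite $A_r\ge1$ depending only on $r$ and $\gamma$. By independence and Markov's inequality, $\mathbb P(\sum_kW_k>u)\le A_r^Le^{-u/r^2}$. The choice

$$\log(C_\delta/\delta)=\inf_{r>1}r^2\log(A_r^L/\delta)=(1+o(1))\log(1/\delta)$$

makes the error probability at most $\delta$. $\square$

### B.2 PROOF OF THEOREM 2

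Run the sampling rule forever; it does not depend on $\delta$. The sets $\mathcal N=\{x:d(x_k,p_k)\le v\text{ for all }k\}$ shrink to $\{p\}$ as $v\to0$. Take $v$ so small that every $x\in\mathcal N$ has the same feasible arms and best arms as $p$, and satisfies $G(\mathbf 1,x)\ge c$ for a constant $c>0$.

**Step 1: the statistic dominates $G$.** Suppose $\hat p(t)\in\mathcal N$, and let $q$ have best arm $i\ne1$ in some task. If arm $1$ is infeasible under $q$, the sum defining $Z(t)$ is at least a term of the first kind. Otherwise arm $i$ is feasible and has a larger mean than arm $1$ under $q$. Its constraints then contribute at least $c_i$. The two objectives contribute at least $g_i$: if $\hat\mu_i<\hat\mu_1$, compare with the point $m\in[\hat\mu_i,\hat\mu_1]$ nearest to $q_{i0}$. Hence

$$Z(t)\ge G(N(t),\hat p(t)).\tag{2}$$

**Step 2: one random time.** Let $m\ge n_0$ be an integer. From time $(m+L)^2$ on, the rule samples a least-sampled stream as long as some count is below $m$. This lasts at most $Lm$ rounds, so every count is at least $m$ by time $(m+2L)^2$.

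Let $R\ge n_0$ be the least integer such that $d(\bar p_{k,n},p_k)\le v$ for all $k$ and all $n\ge R$. Put $T=(R+2L)^2$. By Lemma 2, $R$ has an exponential tail, so $\mathbb E[T]<\infty$. For all $t\ge T$ we have $\hat p(t)\in\mathcal N$ and, by (2),

$$Z(t)\ge c\,(\sqrt t-2L-1).\tag{3}$$

In particular, the strategy stops almost surely on every instance in $\mathcal S$.

**Step 3: no overshoot.** Now impose Assumption 3 and suppose that $G(\cdot,p)$ has a unique maximizer $w$. The proof in [MT] presupposes this, and Appendix C removes it. Fix $0<z<1/\mathcal H^*(\mathcal P)$. Choose $\varepsilon>0$, and then $v$, so small that for all $x\in\mathcal N$, with inequalities read coordinatewise:

- (a) $G(\omega,x)\ge z$ for every $\omega\in\Omega$ with $\omega\le w+2\varepsilon$;
- (b) $\omega^*(x)\le w+\varepsilon$.

Condition (a) is possible by continuity, since such an $\omega$ is within $2L\varepsilon$ of $w$. Condition (b) is possible because every limit point of $\omega^*(x)$ as $x\to p$ maximizes $G(\cdot,p)$.

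Suppose stream $k$ is sampled in round $t+1$, where $t\ge T$. Either $N_k(t)<\sqrt t$, or the rule tracks. In the second case $N_k(t)\le t\,\omega_k^*(\hat p(t))$, because the quantities being maximized sum to zero. Applying this to the most recent sample of stream $k$ and using (b), we obtain

$$N_k(t)\le T+1+\sqrt t+t(w_k+\varepsilon)\qquad(t\ge T).\tag{4}$$

So there is a constant $\kappa=\kappa(\varepsilon)\ge1$ such that $N(t)/t\le w+2\varepsilon$ for all $t\ge\kappa T$. For those $t$, (2) and (a) give $Z(t)\ge zt$.

Let $\theta$ be the least positive integer such that $zt>\beta(t,\delta)$ for all $t\ge\theta$. Then $\theta\sim\log(1/\delta)/z$ and

$$\tau\le\max(\theta,\kappa T).$$

Take expectations, divide by $\log(1/\delta)$, let $\delta\to0$, and then let $z\uparrow1/\mathcal H^*(\mathcal P)$. $\square$

## C EXTENSION TO TIED CONSTRAINTS

This appendix is needed only when $G(\cdot,p)$ has several maximizers. Group the violated constraints of an arm into one *block* when they have the same value of $F$. Every other stream is a block by itself. Then $G(\omega,p)$ depends only on the block sums $\omega(B)=\sum_{k\in B}\omega_k$.

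### C.1 TWO LEMMAS

**Lemma 3.** *Under Assumptions 1–3, all maximizers of $G(\cdot,p)$ have the same block sums $w_B$.*

*Proof.* Let $z^*=1/\mathcal H^*(\mathcal P)$. Each term in (1) has weights that occur in no other term and without which it vanishes: $\omega_{1j}$, or the weights of arm $i$. If a term exceeded $z^*$ at a maximizer, shrinking these weights slightly and renormalizing would increase $G$. So every term equals $z^*$ at every maximizer.

A maximizer puts no weight on a stream that affects no term, since that weight could be deleted. It also puts none on a violated constraint that is not among the most violated of its arm, since moving that weight would raise a term above $z^*$.

Let $\omega$ and $\omega'$ be maximizers. Their midpoint is one too, and $c_i$ is linear, so $g_i(\omega+\omega')=g_i(\omega)+g_i(\omega')$. If $\mu_i<\mu_1$, a minimizer $m$ for $\omega+\omega'$ is therefore a minimizer for both $\omega$ and $\omega'$. The pairs $(\omega_{i0},\omega_{10})$ and $(\omega'_{i0},\omega'_{10})$ are then orthogonal to the nonzero vector $(\partial_md(\mu_i,m),\partial_md(\mu_1,m))$, so they are proportional.

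For $i\in\mathcal D_1^a$, both pairs give $g_i=z^*$, so they coincide and $\omega_{10}=\omega'_{10}>0$. The pairs then coincide for $i\in\mathcal D_3^a$ as well. The remaining block sums are fixed by the requirement that each term equal $z^*$. $\square$

**Lemma 4** (gambler's ruin). *A random walk has i.i.d. steps in $[-1,2]$ with mean $2\eta>0$ and variance $\sigma^2\ge12\eta$. Started in $[0,h]$, it reaches $[1/\eta,\infty)$ before becoming negative with probability at most $12\eta(h+1)/\sigma^2$.*

*Proof.* Put $\lambda=6\eta/\sigma^2\le1/2$. Since $e^x\ge1+x+x^2/3$ for $x\ge-1$, a step $\xi$ satisfies $\mathbb E[e^{-\lambda\xi}]\ge1-2\lambda\eta+\lambda^2\sigma^2/3=1$. Let $J_n$ be the walk stopped at its first negative value. Then $1-e^{-\lambda(J_n+1)}$ is a nonnegative supermartingale. It starts below $\lambda(h+1)$ and exceeds $1/2$ when $J_n\ge1/\eta$. Apply Ville's inequality. $\square$

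### C.2 PROOF OF THEOREM 2 IN GENERAL

**Step 1: reduction to split times.** By Lemma 3 and compactness, we can choose $\varepsilon$ and $v$ so that for all $x\in\mathcal N$:

- $G(\omega,x)\ge z$ whenever $\omega\in\Omega$ and $\omega(B)\le w_B+(L+1)\varepsilon$ for all blocks $B$;
- $\omega^*(x)(B)\le w_B+\varepsilon$ for all $B$.

The argument for (4) gives $N_k(t)\le t(w_B+2\varepsilon)$ for $k\in B$ and $t\ge\kappa T$. Call a time $t$ *split* if two streams of one block both have counts at least $\varepsilon t$. If $t\ge\max(\theta,\kappa T)$ is not split, every block has total count at most $t(w_B+(L+1)\varepsilon)$, and so $\tau\le t$.

From now on $\delta$ is small. Since $\beta(t,\delta)=O(\theta+\log t)$, (3) gives $\tau\le\max(\theta^3,T)$. Put $\ell=\log\theta$, and let $\tilde O$ hide powers of $\ell$ and constants independent of $\delta$.

**Step 2: split times are unlikely.** Let $\Gamma_s\in\mathcal F_s$ be the event that both of the following hold:

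- $\hat p(t)\in\mathcal N$ for $\sqrt\theta\le t\le s$;
- $|\bar p_{k,n}-p_k|\le\ell/\sqrt n$ for all constraint streams $k$ and all $n\le N_k(s)$.

Let $\Xi_s=\Gamma_s\cap\{s\text{ is split}\}$. We claim that, for integers $\theta\le s\le\theta^3$ and $0\le u\le s$,

$$\mathbb P(\Xi_s\mid\mathcal F_u)=\tilde O\big(u/s+s^{-1/4}\big).\tag{5}$$

By a union bound, fix the two streams $k,k'$ that witness $\Xi_s$, and put $m=\lceil\sqrt s\rceil$. Between times $\sqrt\theta$ and $s$, a stream with count at least $m$ is sampled only by tracking. Its target weight is then positive, so it is the selected constraint of its arm and has the smallest estimate. If $p_k=p_{k'}=0$, the stream with the larger index is never selected and cannot reach $\varepsilon s$. So we may assume $0<p_k<\phi$.

Let $\rho\in[u,s]$ be the first time from $u$ on at which both counts are at least $m$. Between $\rho$ and $s$, only a stream with the smaller of the two estimates can be sampled, so $\max(\hat p_k,\hat p_{k'})$ is nondecreasing. At time $s$ this maximum is at most $p_k+\eta$, where $\eta=\ell/\sqrt{\varepsilon s}$. Consequently the walk

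$$J_n=n\,(p_k+2\eta-\bar p_{k,n})$$

satisfies $J_n\ge\eta n$ for $N_k(\rho)\le n\le N_k(s)$, and it ends at a level of at least $\eta\varepsilon s\ge1/\eta$. The same holds for $k'$.

Say that a stream *escapes from $n$* if $0\le J_n\le\ell\sqrt n+2\eta n$ and, from index $n$ on, its walk reaches $[1/\eta,\infty)$ before becoming negative. We have shown that both streams escape from their counts at time $\rho$. By Lemma 4, given the first $n\le s$ samples, an escape from $n$ has probability $\tilde O(\sqrt{n/s})$.

Given $\mathcal F_u$, the unread samples are independent and have their original laws. There are two cases.

- If both counts are at least $m$ at time $u$, then $\rho=u$. Two conditionally independent escapes from indices at most $u$ are required, which has probability $\tilde O(u/s)$.
- Otherwise, the last stream to reach $m$ had count below $m$ at time $u$ and must escape from $m$. This has probability $\tilde O(s^{-1/4})$.

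This proves (5).

**Step 3: summation.** Hoeffding's inequality gives $\mathbb P(|\bar p_{k,n}-p_k|>\ell/\sqrt n)\le2e^{-2\ell^2}$ for constraint streams. Together with the exponential tail of $R$, it shows that $\Gamma_{\theta^3}\cap\{T\le\sqrt\theta\}$ fails with probability $o(\theta^{-3})$.

Fix $s\in[\theta,\theta^3]$ and put $s_l=\lceil\theta(s/\theta)^{l/8}\rceil$ for $l=0,\dots,8$. On the event just described, $\tau>s$ implies all nine events $\Xi_{s_l}$, by Step 1.

By (5) with $u=0$, $\mathbb P(\Xi_{s_0})=\tilde O(\theta^{-1/4})$. For $l\ge1$ we have $s_l^{-1/4}\le\theta^{-1/4}\le2s_{l-1}/s_l$, so (5) gives $\mathbb P(\Xi_{s_l}\mid\mathcal F_{s_{l-1}})=\tilde O(s_{l-1}/s_l)$. Multiplying these bounds,

$$\mathbb P(\tau>s)\le\tilde O(\theta^{3/4}/s)+o(\theta^{-3}).$$

Summing over $s$ and using $\tau\le\max(\theta^3,T)$, we get

$$\mathbb E[\tau]\le\theta+\tilde O(\theta^{3/4})+\mathbb E[T]=(1+o(1))\,\frac{\log(1/\delta)}{z}.$$

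Letting $z\uparrow1/\mathcal H^*(\mathcal P)$ completes the proof. $\square$
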